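# Pay-as-You-Go Accounting for Dynamic Personalized $w$-Event Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In check-in services and similar streams, most users have nothing to report in most time slots. Mechanisms for personalized $w$-event privacy still charge every user for every release. We ask whether a curator can charge only for actual contributions when privacy windows overlap and are declared over time. Applying the usual budget ledger to actual contributions causes unbounded privacy loss. We therefore study the *price* of an accountant, which is the factor by which it must inflate the noise. For a fixed window size $w\ge2$, the optimal price is exactly $\frac32+\theta(\frac12-\frac1w)$, where $\theta$ is the fraction of the best feasible contribution that must be retained. For arbitrary forward requirements, we design Nested Budget Buckets (NBB), an online accountant with $\theta=1$ and price below $5$. For large populations with sparse activity, NBB attains the minimax squared error up to an absolute constant on every requirement sequence. With $k$ events per window and budget $\mathcal E$, the error per count drops from $\Omega(w^2/\mathcal E^2)$ to $O(k^2/\mathcal E^2)$. Privacy holds on all streams, sparse or not.

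**Keywords:** Differential privacy · Stream data · Personalized privacy · Individual accounting

## 1 Introduction

Platforms that publish live statistics must protect the users behind them. Under $w$-event privacy [13], any $w$ consecutive time slots are protected with a budget $\mathcal E$. Du et al. [4, 5] personalize this guarantee, and in [5] each user may declare a new window and budget at every slot. Their curator keeps a ledger and checks that the charges in each declared window fit its budget.

This ledger charges a user whether or not the user contributes. The Foursquare data described in [5] contain 33,278,683 check-ins by 266,909 users over 7,649 slots. An average user thus checks in about twice in a window of 120 slots, but is charged for all 120. This raises our question: **can users be charged only when they contribute?**

**Example 1.** A user asks for protection over any 24 consecutive hours. The curator counts a check-in only if none was counted in the preceding 23 hours, and adds Laplace noise to each hourly count. If the user checks in every hour, the counted hours are $1,25,49,\dots$. Without the first check-in, they are $2,26,50,\dots$. No window is ever overspent. Yet an observer who knows the other records can average the releases and learn, with probability tending to one, whether the first check-in occurred.

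The mechanisms of [5] do not have this leak, because they charge active and idle users alike.

*Challenges.* The example points to three difficulties.

(1) **Private Ledgers.** Once charges depend on a user's data, the ledger carries information from a protected window into later releases.

(2) **Crossing Windows.** Disjoint windows can each have their own counter. Dynamic windows cross, have unrelated budgets, and arrive online.

(3) **Retention.** A user who stays within all budgets should lose no data, and a user who exceeds them should lose little.

*Contributions.*

- We formulate pay-as-you-go accounting for overlapping windows in Section 3.
- We determine the exact trade-off between price and retention for every fixed window size in Section 4.
- We give an online accountant with full retention and price below $5$ for arbitrary forward requirements in Section 5. The price falls to $3$ if declarations are known in advance, and no general bound below $2$ is possible.
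- We derive a black-box reduction to event-level privacy, matching error bounds, and a quadratic separation from mechanisms that charge by the slot, also in Section 5.

## 2 Related Work

Table 1 compares the two lines of work that meet in our problem.

**Table 1.** Comparison of accounting methods.

| Methods | Protected periods | Idle slots are free |
|---|---|---|
| BD, BA [13]; PBD, PBA [4] | sliding windows | no |
| DPBD, DPBA [5] | dynamic overlapping windows | no |
| Individual budgets and truncation [3, 6, 8] | the whole history | yes |
| Per-epoch budgets [9, 14, 15] | disjoint epochs | yes |
| **This paper** | dynamic overlapping windows | yes |

### 2.1 Stream Estimation under $w$-Event Privacy

Kellaris et al. [13] introduce Budget Distribution (BD) and Budget Absorption (BA). Du et al. combine them with personalized privacy [12], first for fixed requirements [4] and then for dynamic ones [5]. These methods save budget when the aggregate changes slowly. However, they cannot exploit the inactivity of individual users when the aggregate fluctuates (Theorem 4).

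### 2.2 Individual Accounting and Contribution Bounding

**Individual Accounting.** Charging users for their actual influence goes back to Ebadi et al. [6] and Feldman and Zrnic [8]. Dong et al. [3] truncate contributions to a stream under user-level privacy. Tholoniat et al. [14, 15] and Ghazi et al. [9] keep a budget for each device and epoch, and [15] shows that a limit shared between queriers can leak. However, the protected periods in these works do not overlap. For one fixed window size, epochs of length $w$ immediately give price $2$. We know of no earlier lower bound on the price, and of no constant price for dynamic windows.

**Stable Projections.** Blocki et al. [1] and Jain et al. [11] study degree-limiting projections of graphs. They show that counting attempted edges is stable under edge changes, and [11] shows that counting accepted edges can cause cascades. Example 1 and our Attempt Counting rule are the window analogues of these two rules.

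Our other tools are token buckets [2], the greedy theory of polymatroids [7], and packing arguments [10]. We prove the forms that we need.

## 3 Problem Settings

### 3.1 Data Stream and Privacy Requirement

At slot $t=1,2,\dots$, user $u_i$ holds a record $x_{i,t}\in\{0,e_1,\dots,e_d\}$, where $e_j$ is the $j$-th unit vector. A nonzero record is an *event*. A trusted curator publishes an estimate $r_t$ of $c_t=\sum_i x_{i,t}$. For a sequence $y$ and a set $J$ of slots, we write $y(J)=\sum_{t\in J}y_t$, and $y[s,t]$ when $J=[s,t]$. Empty sums are zero.

**Definition 1 (Requirement Set).** A forward requirement $(w,\mathcal E)$ declared at slot $t$ creates the *window* $I=[t,t+w-1]$ with budget $\mathcal E_I=\mathcal E$. The windows of $u_i$ form the *requirement set* $\mathcal I_i$. Every slot lies in some window of $\mathcal I_i$, and budgets lie in a public range $[\mathcal E_{\min},\mathcal E_{\max}]\subset(0,\infty)$.

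**Definition 2 (Window Privacy).** A mechanism $M$ is *window private* if the following holds for every user $u_i$ and every $I\in\mathcal I_i$. Whenever two stream prefixes $X,X'$ differ only in the records of $u_i$ inside $I$, every output set $O$ satisfies
$$\Pr[M(X)\in O]\le e^{\mathcal E_I}\Pr[M(X')\in O].$$

**Scope.** Definition 2 is the guarantee of [5] for fixed and forward requirements, with all differing records belonging to $u_i$, as in [12]. It protects both the presence and the location of events. Requirements are public and independent of the data. A backward requirement is covered if it is announced by the start of its window. We do not treat later announcements.

### 3.2 Pay-as-You-Go Accounting

Fix one user. A nonnegative sequence $v$ is *feasible* if $v(I)\le\mathcal E_I$ for all of that user's windows. The user submits vectors $z_t\in\mathbb R^d$, and $a_t=\|z_t\|_1$ is the *demand* at slot $t$. Let
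$$\mathrm{OPT}_T(a)=\max\{v[1,T]: v\text{ feasible},\ v\le a\}.$$

**Definition 3 (Accountant).** An *accountant* $F$ outputs a vector $F_t(z)\in\mathbb R^d$ determined by $z_1,\dots,z_t$ and the windows declared by slot $t$. It must satisfy $F(z)=z$ whenever the demand is feasible.

- It has *price* $\rho$ if $\sum_t\|F_t(z)-F_t(z')\|_1\le2\rho\,\mathcal E_I$ whenever $z,z'$ agree outside a window $I$.
- It has *retention* $\theta$ if $\sum_{t\le T}\|F_t(z)\|_1\ge\theta\,\mathrm{OPT}_T(a)$ for all $z$ and $T$.

Two feasible inputs that agree outside $I$ can already differ by up to $2\mathcal E_I$. Price $1$ therefore means that enforcing the budgets costs nothing extra.

**Proposition 1.** *Give each user $u_i$ an accountant $F^i$ of price $\rho$. Choose $\epsilon_t>0$ from public information and earlier releases, set $z_{i,t}=\epsilon_tx_{i,t}$, and publish*
$$r_t=\frac1{\epsilon_t}\Big(\sum_iF^i_t(z_i)+\mathrm{Lap}(2\rho)^d\Big).\tag{1}$$
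*This mechanism is window private. If all demands are feasible, then $r_t-c_t$ is Laplace noise of variance $8\rho^2/\epsilon_t^2$ per coordinate.*

*Proof.* Fix an output sequence, which fixes every $\epsilon_t$. For $X,X'$ as in Definition 2, the logarithm of the density ratio is at most $\sum_t\|F^i_t(z_i)-F^i_t(z'_i)\|_1/(2\rho)\le\mathcal E_I$. The second claim follows from $F^i(z_i)=z_i$. ∎

Our accountants compute a *grant* $y_t\in[0,a_t]$ from the demands and output $(y_t/a_t)z_t$, or $0$ if $a_t=0$. If two inputs agree outside $I$ and receive grants $y,y'$, their outputs differ by at most
$$\Delta_I=y(I)+y'(I)+\sum_{t\notin I}|y_t-y'_t|.$$
Since $\Delta_I$ is convex in $(y,y')$, averaging the grants of several accountants averages their bounds on $\Delta_I$. It also averages their retentions.

## 4 Fixed Window Accounting

In this section, the user declares the same pair $(w,\mathcal E)$ at every slot, with $w\ge2$.

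### 4.1 Failure of the Ledger

Applying the forward feasibility condition of [5] to actual demands gives
$$y_t=\min\Big\{a_t,\ \min_{I\ni t}\big(\mathcal E_I-y(I\cap[1,t-1])\big)\Big\}.\tag{2}$$

**Proposition 2.** *Rule (2) has no finite price.*

*Proof.* If $a_t=\mathcal E$ for all $t$, the rule grants $\mathcal E$ at $t\equiv1\pmod w$ and nothing elsewhere. If $a_1$ is changed to $0$, it grants $\mathcal E$ at $t\equiv2\pmod w$ and nothing elsewhere. The total difference is infinite. ∎

### 4.2 Attempt Counting and Shifted Epochs

**Attempt Counting (AC).** AC subtracts past demands instead of past grants. With $a_t=0$ for $t\le0$, it sets
$$y_t=\min\{a_t,\ (\mathcal E-a[t-w+1,t-1])_+\}.$$

**Shifted Epochs (SE).** Cut time into epochs of length $w$, the first possibly shorter. In each epoch, grant demand in order of arrival until the total reaches $\mathcal E$. SE averages these grants over the $w$ possible positions of the cuts.

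### 4.3 Analyses

AC may discard almost everything from a user who is always over budget, while SE has full retention. Mixing them is optimal at every retention level.

**Theorem 1.** *Let $w,d\ge2$ and $\theta\in[0,1]$. The least price of an accountant with retention $\theta$ is exactly*
$$\frac32+\theta\Big(\frac12-\frac1w\Big).$$
*It is attained by $(1-\theta)\,\mathrm{AC}+\theta\,\mathrm{SE}$.*

*Proof.* See Appendix 7.1.1. ∎

The lower bound covers every map in Definition 3, including those that inspect locations or move mass between slots.

## 5 Dynamic Window Accounting

We now allow arbitrary requirement sets. The plan is to replace the declared constraints by slightly looser ones under which greedy granting is stable.

### 5.1 Conditions for Stable Accounting

A *cap* $g$ assigns a value in $(0,\infty]$ to each finite interval and is nondecreasing under inclusion. A nonnegative sequence $v$ is *allowed* if $v(J)\le g(J)$ for all intervals $J$. An interval is *tight* for $v$ if equality holds. The *greedy grants* for $g$ are
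$$y_t=\min\Big\{a_t,\ \min_{s\le t}\big(g([s,t])-y[s,t-1]\big)\Big\}.$$

**Merging Condition.** For every allowed sequence, the union of two intersecting tight intervals is tight.

Under this condition the allowed sequences form a polymatroid [7], which gives the following lemma.

**Lemma 1.** *If $g$ satisfies the merging condition, then:*

(a) *for every $T$, the greedy grants maximize $v[1,T]$ over allowed $v\le a$;*

(b) *if $a,a'$ agree outside an interval $I$, then $\Delta_I\le2g(I)$.*

*Proof.* Work with sequences on $[1,T]$, and let $f(a)$ be the largest total of an allowed $v\le a$. Call such a $v$ *maximal* if no coordinate can be raised.

For a maximal $v$, the inclusion-maximal tight intervals are disjoint, and $v=a$ outside them. No allowed $v'\le a$ has a larger sum on any of these intervals or on the remaining slots. Hence every maximal $v$ has total $f(a)$.

Let $a^{\le t}$ be $a$ with all entries after $t$ set to zero. The sequence $y^{\le t}$ is maximal under $a^{\le t}$. This proves (a) and shows that $y_t=f(a^{\le t})-f(a^{\le t-1})$.

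Write $\vee$ and $\wedge$ for coordinatewise maximum and minimum. Given any demands $b,b'$, take $v$ maximal under $b\wedge b'$ and raise it to some $v^*$ maximal under $b\vee b'$. Both $v^*\wedge b$ and $v^*\wedge b'$ are allowed, and their sum is $v^*+(v^*\wedge b\wedge b')\ge v^*+v$. Thus
$$f(b)+f(b')\ge f(b\vee b')+f(b\wedge b').\tag{3}$$

For (b), take $T\ge\max I$, and let $\bar y$ be the greedy grants for $\bar a=a\vee a'$. For $t\notin I$, applying (3) to $\bar a^{\le t-1}$ and $a^{\le t}$ gives $\bar y_t\le y_t$. Since $f(a)\le f(\bar a)$,
$$\sum_{t\notin I}|y_t-\bar y_t|=\sum_{t\notin I}(y_t-\bar y_t)\le\bar y(I)-y(I).$$
The same holds for $y'$. Adding the two bounds gives $\Delta_I\le2\bar y(I)\le2g(I)$ on $[1,T]$. Let $T\to\infty$. ∎

We build caps from $K$ token buckets. Bucket $k$ has a size $B_k>0$ and receives a refill $\mu_k(t)\ge0$ at slot $t$. Together the buckets define
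$$g(J)=\min_{1\le k\le K}\big(B_k+\mu_k(J)\big).\tag{4}$$

**Lemma 2.** *If $\mu_1(t)\ge\dots\ge\mu_K(t)$ for all $t$, then (4) satisfies the merging condition.*

*Proof.* Let intersecting intervals $J,J'$ be tight for an allowed $v$, with the minima attained at $k\le k'$ respectively. Since $v(J\cap J')\le B_k+\mu_k(J\cap J')$, we have $v(J\setminus J')\ge\mu_k(J\setminus J')\ge\mu_{k'}(J\setminus J')$. Adding $v(J')$ gives $v(J\cup J')\ge B_{k'}+\mu_{k'}(J\cup J')\ge g(J\cup J')$. ∎

Call bucket $k$ *sufficient* if $v(J)\le B_k+\mu_k(J)$ for every feasible $v$ and every interval $J$. If all buckets are sufficient, every feasible sequence is allowed. With nested refills, Lemma 1(a) then gives retention $1$, and in particular feasible demands are granted in full.

It remains to find refills that are nested, sufficient, and small on each declared window.

### 5.2 Nested Budget Buckets

Choose thresholds $0<\lambda_1<\dots<\lambda_K$ with $\lambda_K\ge\mathcal E_{\max}$. The *class* of a window $I$ is the least $k$ with $\mathcal E_I\le\lambda_k$. Set $B_0=0$, $B_k=B_{k-1}+\lambda_k$ and $\mu_0(t)=\lambda_K$.

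**Algorithm 1: Nested Budget Buckets (NBB), slot $t$**

**Input:** demand $a_t$, the active windows, and bucket levels $R_k$ (initially $B_k$).
**Output:** grant $y_t$.

1. For $k=1,\dots,K$, set
$$\mu_k(t)\gets\min\Big\{\mu_{k-1}(t),\ \min_{I\ni t\text{ of class }k}\big(\mathcal E_I+B_{k-1}-\mu_k(I\cap[1,t-1])\big)\Big\},$$
where an empty minimum is $\infty$.
2. Set $y_t\gets\min\{a_t,\ \min_k(R_k+\mu_k(t))\}$.
3. For each $k$, set $R_k\gets\min\{B_k,\ R_k+\mu_k(t)-y_t\}$.

Line 1 has the form of the unstable rule (2). Here, however, it acts on public refills, so its long memory reveals nothing. Private data enter only in Lines 2 and 3.

By induction, $R_k=\min_{s\le t}(B_k+\mu_k[s,t-1]-y[s,t-1])$ at the start of slot $t$. Hence Line 2 computes the greedy grants for (4).

**Example 2.** Let $w=2$, $\mathcal E=\lambda_1=1$ and $K=1$. The refills are $1,0,1,0,\dots$. Constant demand $1$ receives the grants $1,1,1,0,1,0,\dots$. Erasing the first demand changes only the first grant.

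**Lemma 3.** *All buckets of NBB are sufficient. Every window $I$ of class $k$ satisfies $g(I)\le\mathcal E_I+B_{k-1}+B_k$.*

*Proof.* Line 1 keeps the refills nonnegative and ensures $\mu_k(I)\le\mathcal E_I+B_{k-1}$. This gives the second claim.

Fix a feasible $v$. We prove $v(J)\le B_k+\mu_k(J)$ by induction on $k$, and for each $k$ by induction on the length of $J=[p,q]$. The case $k=0$ holds because $v_t\le\lambda_K$. If $\mu_k=\mu_{k-1}$ on $J$, the claim for $k-1$ suffices.

Otherwise, let $t$ be the last slot of $J$ with $\mu_k(t)<\mu_{k-1}(t)$. The claim for $k-1$ gives
$$v[t+1,q]\le B_{k-1}+\mu_k[t+1,q].\tag{5}$$
By Line 1, some window $I\ni t$ of class $k$, with first slot $s$, has $\mu_k[s,t]=\mathcal E_I+B_{k-1}$.

**Case $s\le p$.** Then $v[p,t]\le\mathcal E_I\le\lambda_k$. Adding (5) proves the claim.

**Case $s>p$.** Then $v[s,q]\le\mathcal E_I+B_{k-1}+\mu_k[t+1,q]=\mu_k[s,q]$. Adding the claim for the shorter interval $[p,s-1]$ completes the induction. ∎

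### 5.3 Analysis

**Time and Memory Analysis.** Let $W$ be the largest window length. With one declaration per slot, NBB updates at most $W$ window counters and $K$ buckets. It thus uses $O(W+K)$ memory and $O(W+K)$ time per slot for each user. The geometric thresholds used below have $K=O(1+\log(\mathcal E_{\max}/\mathcal E_{\min}))$.

**Privacy Analysis.** By Proposition 1, it suffices to bound the price.

**Theorem 2.** *The following prices are attainable with retention $1$.*

(a) *For arbitrary forward requirements, an average of six copies of NBB has price $2+(6/5)^6<5$.*

(b) *If the horizon is finite and the windows are known in advance, price $3$ is attainable.*

(c) *If any two windows are nested or disjoint, price $1$ is attainable.*

*For $d\ge2$, the constants in (a) and (b) cannot be replaced by any number below $2$.*

*Proof.* See Appendix 7.1.2. ∎

These constants do not depend on the lengths, the overlap, or the budget range of the windows. NBB also applies beyond histograms.

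**Corollary 1.** *Let $M$ be any streaming mechanism that is $\epsilon$-differentially private under insertion or deletion of one event, with $\epsilon\le\mathcal E_{\min}/14$. There is a deterministic online rule for deleting events after which $M$ is window private. In every prefix, it deletes no more events than are needed to leave each user at most $L_I=\lfloor\mathcal E_I/(14\epsilon)\rfloor$ events in each of that user's windows $I$.*

*Proof.* Run NBB with $z_t=x_{i,t}$, budgets $L_I$ and thresholds $\lambda_k=2^{k-1}$. All quantities are integers, so each grant is $0$ or $1$. For a window $I$ of class $k$, Lemma 3 gives $g(I)\le L_I+3\lambda_k\le7L_I$. By Lemmas 1 and 2, a change inside $I$ causes at most $14L_I$ insertions and deletions. Group privacy gives the first claim, and retention $1$ gives the second. ∎

**Utility Analysis.** Fix a horizon $T$ containing all windows, and suppose all budgets lie in $[1/\alpha,1]$ for some $\alpha\ge1$. A stream is *$\alpha$-sparse* if each user $u_i$ has at most $\alpha\mathcal E_I$ events in each $I\in\mathcal I_i$. Define
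$$h_t=\max_i\ \max_{I\in\mathcal I_i,\ I\ni t}\frac{|I|}{\mathcal E_I},\qquad\sigma_t=\min\{\alpha,h_t\}.$$
The *error* of a mechanism is $\mathbb E\sum_{t\le T}\|r_t-c_t\|_2^2$. Users with the same requirement set form a *type*.

**Theorem 3.**

(a) *Mechanism (1), with the accountant of Theorem 2(a) and $\epsilon_t=1/(2\sigma_t)$, has error at most $800\,d\sum_t\sigma_t^2$ on every $\alpha$-sparse stream.*

(b) *If each type has at least $2\alpha dW$ users, every window private mechanism has error at least $2^{-20}d\sum_t\sigma_t^2$ on some $\alpha$-sparse stream. This holds even if the mechanism sees all data and requirements in advance.*

*Proof.* See Appendix 7.2.1. ∎

Finally, we compare with charging by the slot. Suppose all users share a fixed requirement $(w,\mathcal E)$ with $\mathcal E\le1$. A *slot-charging* mechanism accesses the data only through adaptively chosen pure differentially private queries, each to the records of one slot. In every run, the privacy parameters charged to any window sum to at most $\mathcal E$. Under a common requirement, BD, BA, PBD, PBA, DPBD and DPBA all have this form.

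**Theorem 4.** *Suppose there are at least $dw^2/\mathcal E$ users and $w$ divides $T$. Every slot-charging mechanism has error at least $dTw^2/(80\mathcal E^2)$ on some stream with at most one event per user per window.*

*Proof.* See Appendix 7.2.2. ∎

In contrast, mechanism (1) with AC and $\epsilon_t=\mathcal E/k$ has error $18\,dTk^2/\mathcal E^2$ whenever each user has at most $k$ events per window. This error does not depend on $w$.

## 6 Conclusion

Users can be charged only for their own contributions under arbitrary forward requirements, at a constant price in noise. For fixed windows we found the price exactly. For dynamic windows with full retention it lies between $2$ and $5$, and we have not determined its value. Backward requirements announced after their windows begin also remain open.

## 7 Appendix

### 7.1 Proof for Privacy Analysis

#### 7.1.1 Proof for Theorem 1

**(1) Upper bound.** AC grants every feasible demand in full. For any demand $a$ and any slot $s$,
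$$\sum_{t\ge s}\min\{a_t,(\mathcal E-a[s,t-1])_+\}\le\mathcal E.\tag{6}$$

Let $a,a'$ agree outside the window $I=[p,q]$. Inside $I$, each AC grant is at most the corresponding term of (6) with $s=p$. So $y(I),y'(I)\le\mathcal E$.

For $q<t<q+w$, both $y_t$ and $y'_t$ lie between $0$ and the term of (6) with $s=q+1$, and this term is the same for $a$ and $a'$. These slots therefore add at most $\mathcal E$ to $\Delta_I$. All other grants agree. Thus $\Delta_I\le3\mathcal E$ for AC.

For SE, fix one position of the cuts. Each epoch lies inside a window. On every prefix of an epoch, the grants total the smaller of $\mathcal E$ and the demand, and no feasible $v\le a$ exceeds this. So the retention is $1$.

Each epoch that meets $I$ adds at most $2\mathcal E$ to $\Delta_I$, and the others add nothing. The window meets one epoch for one position of the cuts, and two epochs for the other $w-1$ positions. Hence $\Delta_I\le(4-2/w)\mathcal E$ for SE.

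The mixture therefore has retention $\theta$ and $\Delta_I\le(3+\theta(1-2/w))\mathcal E$.

**(2) Lower bound.** By scaling, assume $\mathcal E=1$. Let $F$ have price $\rho$ and retention $\theta$. Since $F$ is online, $F_t(z)=z_t$ whenever the demand truncated after slot $t$ is feasible.

Let $Z=(e_1,e_1,\dots)$ and $o_t=F_t(Z)$, and fix an integer $N\ge1$. For $j\in\{1,\dots,w\}$, let $A^j$ equal $e_2$ at slots $t\equiv j\pmod w$ and $0$ elsewhere. Let $Z^{j,k}$ agree with $A^j$ before slot $j+kw$ and with $Z$ from that slot on. Consider the chain
$$Z,\ Z^{j,0},\ Z^{j,1},\ \dots,\ Z^{j,N}.$$
Each of its $N+1$ steps changes the input inside one window. The total $\ell_1$ movement of the output along the chain is thus at most $2\rho(N+1)$.

We bound the movement at each slot $t\le Nw$ from below.

- If $t=j+kw$, both $Z^{j,k}$ and $Z^{j,k+1}$ are feasible through slot $t$. The output at $t$ starts at $o_t$, later equals $e_1$, and then equals $e_2$. It moves by at least $\|o_t-e_1\|_1+2\ge3-\|o_t\|_1$.
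- If $t\not\equiv j\pmod w$, the output at $t$ starts at $o_t$ and ends at $0$. It moves by at least $\|o_t\|_1$.

Each slot is in the first case for one value of $j$ and in the second for $w-1$ values. The demand of $Z$ has $\mathrm{OPT}_{Nw}=N$. Summing over $j$ gives
$$2\rho\,w(N+1)\ge3Nw+(w-2)\sum_{t\le Nw}\|o_t\|_1\ge3Nw+(w-2)\theta N.$$
Divide by $2wN$ and let $N\to\infty$. ∎

#### 7.1.2 Proof for Theorem 2

**(a)** Let $\gamma=6/5$ and $\beta=\gamma^6$. Copy $j\in\{0,\dots,5\}$ uses the thresholds $\lambda_k=\mathcal E_{\min}\gamma^j\beta^{k-1}$. In each copy, $B_{k-1}+B_k\le\frac{\beta+1}{\beta-1}\lambda_k$.

Fix a window $I$. Its class thresholds in the six copies are the six smallest numbers $\mathcal E_{\min}\gamma^m$, with integer $m\ge0$, that are at least $\mathcal E_I$. Their average is at most
$$\frac{\gamma+\dots+\gamma^6}{6}\,\mathcal E_I=(\beta-1)\mathcal E_I.$$
By Lemma 3, the average of $g(I)$ over the copies is at most $(2+\beta)\mathcal E_I$. Lemmas 1 and 2 give the stated price. All buckets are sufficient, so the retention is $1$.

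**(b)** Let $B_1<\dots<B_K$ be the distinct budgets, and set $\mu_0(t)=B_K$. Let $\phi(J)$ be the maximum of $v(J)$ over feasible $v$. Then $\phi$ is subadditive, and $\phi(J)\le\mathcal E_I$ whenever $J\subseteq I$.

For $k=1,\dots,K$, choose $\mu_k$ of least total subject to
$$0\le\mu_k\le\mu_{k-1},\qquad\mu_k(J)\ge\phi(J)-B_k\ \text{ for all intervals }J.$$
This linear program is feasible because $\mu_{k-1}$ satisfies it. The resulting buckets are nested and sufficient.

Fix a window $I$ with budget $B=B_k$, and write $\mu=\mu_k$. By minimality, each $t\in I$ with $\mu(t)>0$ lies in an interval $J$ with $\mu(J)=\phi(J)-B>0$. Such a $J$ is not contained in $I$, so $J\setminus I$ consists of $m\in\{1,2\}$ intervals $J_1,\dots,J_m$. Then
$$\mu(J\cap I)\le\phi(J)-B-\sum_{l=1}^m\big(\phi(J_l)-B\big)\le\phi(J\cap I)+(m-1)B\le mB.$$

If $m=2$ for some such $J$, then $I\subseteq J$ and $\mu(I)\le2B$. Otherwise every such $J\cap I$ is a prefix or a suffix of $I$ with mass at most $B$. The longest prefix and the longest suffix cover the support of $\mu$ in $I$, so again $\mu(I)\le2B$. Hence $g(I)\le3B$, and Lemmas 1 and 2 apply.

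**(c)** Let $g(J)$ be the least budget of a window containing $J$, or $\infty$ if there is none. The value $g([s,t])$ is known at slot $t$, and the allowed sequences are exactly the feasible ones.

If two tight intervals intersect, the windows attaining their caps are nested. The larger window contains their union, and its budget is already used up by one of the two intervals. So the union is tight. Lemma 1 gives retention $1$ and price $1$.

The last claim follows from Theorem 1 with $\theta=1$ and $w\to\infty$. Its lower bound uses windows known in advance and a finite horizon for each $N$. ∎

### 7.2 Proof for Utility Analysis

#### 7.2.1 Proof for Theorem 3

**(a)** The value $\sigma_t$ is known at slot $t$, and $1/\sigma_t\le1/\alpha+1/h_t$. On an $\alpha$-sparse stream, a user's demand in a window $I$ is at most
$$\frac12\Big(\frac{\alpha\mathcal E_I}{\alpha}+|I|\cdot\frac{\mathcal E_I}{|I|}\Big)=\mathcal E_I.$$
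Proposition 1 gives variance at most $8\cdot25\cdot4\sigma_t^2=800\sigma_t^2$ per coordinate.

**(b)** We partition the slots into sets on which one user may be active, and then hide random bits in each set.

**Step 1: The partition.** A *packet* is a triple consisting of a type, a window $I$ of that type, and a nonempty set $S\subseteq I$ such that $|S\cap J|\le\alpha\mathcal E_J$ for all windows $J$ of that type. Its *density* is $|S|/\mathcal E_I\in[1,\alpha]$. Every single slot forms a packet, since $\alpha\mathcal E_J\ge1$.

Repeatedly remove a packet of largest density from the remaining slots until none remain. Let $q_t$ be the density of the packet that removed $t$. Densities never increase during this process. So $G_q=\{t:q_t\le q\}$ contains no packet of density above $q$.

We claim that for $0<q\le\alpha/2$, every window $I$ satisfies
$$|G_q\cap I|\le q\,\mathcal E_I.\tag{7}$$
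Suppose (7) fails for some type. Take an inclusion-minimal $S\subseteq G_q$ such that $|S\cap I|>q\mathcal E_I$ for some window $I$ of that type. By minimality, $S\subseteq I$, and every window $J$ of that type satisfies
$$|S\cap J|\le\lfloor q\mathcal E_J\rfloor+1\le\alpha\mathcal E_J.$$
The last step uses $\lfloor x/2\rfloor+1\le x$ for $x\ge1$. So $S$ is a packet of density above $q$, a contradiction.

For $0<\ell\le\alpha$, the set $H=\{t:\sigma_t\ge\ell\}$ is the union of the windows with $|I|\ge\ell\,\mathcal E_I$. A minimal subcover by such windows covers each slot at most twice. Summing (7) over this subcover with $q=\ell/4$ gives $|G_{\ell/4}\cap H|\le|H|/2$. Hence
$$|\{t:4q_t>\ell\}|\ge\tfrac12|\{t:\sigma_t\ge\ell\}|.$$
Integrating against $2\ell\,d\ell$ gives
$$\sum_tq_t^2\ge\frac1{32}\sum_t\sigma_t^2.\tag{8}$$

**Step 2: The random stream.** Within each type, form disjoint teams of $\lfloor\alpha\rfloor$ users, one for each location $j\le d$ and each residue modulo $2W$. Let $\xi_{t,j}$ be independent uniform bits.

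For a removed packet $S\subseteq I$ of density $q$, put $m=\max\{1,\lfloor q/16\rfloor\}$, so that $q/32\le m\le\lfloor\alpha\rfloor$. For each $j$, take $m$ users from the team of the packet's type with location $j$ and residue $\min S$. At each $t\in S$, give them the record $\xi_{t,j}e_j$. All other records are zero.

Two packets served by the same team start at least $2W$ slots apart, so no window meets both. The stream is therefore $\alpha$-sparse, and $c_t(j)=m\,\xi_{t,j}$ for $t\in S$.

**Step 3: The error on one packet.** Fix $S$ and $j$, and condition on all bits except $(\xi_{t,j})_{t\in S}$. By group privacy, changing these bits changes output probabilities by a factor of at most $e^{m\mathcal E_I}$. Guess $\xi_{t,j}=1$ exactly when $r_t(j)>m/2$. Each wrong guess implies a squared error of at least $m^2/4$.

If $m\mathcal E_I\le1$, each guess is wrong with probability at least $1/(1+e)>1/8$.

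Otherwise $m>1$, and so $|S|=q\mathcal E_I\ge16m\mathcal E_I>16$. If the output were independent of the bits, Hoeffding's inequality would bound the probability of at most $|S|/4$ wrong guesses by $e^{-|S|/8}$. Comparing with the output distribution for one fixed value of the bits, the true probability is at most
$$e^{m\mathcal E_I-|S|/8}\le e^{-|S|/16}<\tfrac12.$$

In both cases the expected number of wrong guesses is at least $|S|/8$. The expected squared error on $S$ at location $j$ is thus at least $|S|m^2/32\ge2^{-15}|S|q^2$. Sum over packets and locations, and apply (8). Some stream in the support has error at least this average. ∎

#### 7.2.2 Proof for Theorem 4

Let $m=\lfloor w/\mathcal E\rfloor\ge w/(2\mathcal E)$. Form a team of $m$ users for each location $j$ and each residue modulo $w$. At slot $t$, the team with location $j$ and residue $t$ holds $\xi_{t,j}e_j$, where the bits $\xi_{t,j}$ are independent and uniform. All other records are zero. Each user has at most one event per window.

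Let $\eta_t$ be the total privacy parameter charged to slot $t$. It is determined by the transcript of queries and answers. Flipping $\xi_{t,j}$ inserts or deletes $m$ events at slot $t$, so it changes the likelihood of any transcript by a factor of at most $e^{m\eta_t}$.

Condition on the transcript and on all other bits. If $\eta_t\le2\mathcal E/w$, the posterior odds of $\xi_{t,j}$ lie in $[e^{-2},e^2]$. The posterior variance of $c_t(j)$ is then at least $m^2e^2/(1+e^2)^2\ge m^2/10$. Therefore
$$\mathbb E\big(r_t(j)-c_t(j)\big)^2\ge\frac{m^2}{10}\Pr[\eta_t\le2\mathcal E/w].$$

In every run, $\eta[1,T]\le T\mathcal E/w$, so at least $T/2$ slots satisfy $\eta_t\le2\mathcal E/w$. Summing over $t$ and $j$ gives an average error of at least $dTm^2/20\ge dTw^2/(80\mathcal E^2)$, and some stream in the support has at least this error. ∎
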